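# The Time–Memory Complexity of Forward and Backward Computation for Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a transformer alternates between forward and backward computations. For one attention layer, Alman and Song showed that the two have the same fine-grained complexity, with a lower bound that assumes SETH. We determine the complexity of both for deep networks with limited memory, under no hypothesis, in the model of exact real computation.

Consider a GELU transformer on $n$ tokens whose depth $L$ and dimension $d$ are $n^{o(1)}$, and allow $n^{\sigma}$ registers, where $0<\sigma<1$. Up to a factor $1+o(1)$, the optimal time exponent is $2+(L-1)(1-\sigma)$ for the output, the loss and the gradient of the attention weights. It is $2+L(1-\sigma)$ for the gradient of the embeddings. The lower bounds hold for every algorithm built from arithmetic, exponentials, logarithms, the Gaussian distribution function, branching and randomness. For unmasked networks of superlogarithmic depth they give a threshold: polynomial time is possible with $O(nd)$ registers and impossible with $nd/400$. We also show that softmax attention alone needs time exponential in $L$ with $n/20$ registers.

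## 1 Introduction

A training step for a large language model (LLM) evaluates a deep network and then differentiates its loss. Alman and Song studied the first task in [AS23] and the second in [AS24], for one attention layer on $n$ tokens. They found the same threshold in both. Small entries allow approximation in almost linear time, while large entries require almost quadratic time under the Strong Exponential Time Hypothesis (SETH).

Their aim was to understand the whole training process, and three gaps remain. LLMs have many layers. Long contexts strain memory as well as time. Finally, subexponential algorithms for $k$-SAT have now been announced (see [Gas26]), so it is important to know what can be proved without SETH.

For one layer, memory is not an obstacle. Exact attention can be evaluated in quadratic time while holding only a few tokens [RS21, DFE+22]. This does not compose well. If the output of one layer is not stored, the next layer must regenerate it many times, and the repetitions multiply with depth. One might hope that an algebraic rearrangement avoids this, just as the online softmax avoids storing the attention matrix.

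We show that no exact rearrangement does. Recursive recomputation has the optimal exponent, both forward and backward. The lower bounds have three notable features.

- They are unconditional, and they do not require the algorithm to follow the usual computation graph.
- They can exceed every polynomial, even when the output is a single number. To our knowledge, earlier unconditional time bounds for evaluating transformers [SXYY26, LM26] grow only linearly with depth.
- They identify the extra cost of the backward computation. The gradient of the attention weights has the same exponent as the loss. The gradient of the embeddings has the exponent of a network with one more layer.

### 1.1 Problem Definition

**Definition 1.1 ($L$-layer forward computation).** Fix $\rho\in\{0,1\}$, which switches residual connections off or on. Let $M\in\{0,1\}^{n\times n}$ be the all-ones matrix (*no mask*) or its lower triangle (*causal mask*). Given embeddings $E_0\in\mathbb R^{n\times d}$ and weights $X_\ell,Y_\ell,U_\ell,W_\ell\in\mathbb R^{d\times d}$, define for $\ell\in[L]$

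$$A_\ell:=M\circ\exp(E_{\ell-1}X_\ell E_{\ell-1}^\top/d),\qquad D_\ell:=\operatorname{diag}(A_\ell\mathbf 1_n),$$

$$Z_\ell:=\rho E_{\ell-1}+D_\ell^{-1}A_\ell E_{\ell-1}Y_\ell,\qquad E_\ell:=\rho Z_\ell+\operatorname{GELU}(Z_\ell U_\ell)W_\ell .$$

Here $\operatorname{GELU}(u)=u\Phi(u)$, where $\Phi$ is the standard Gaussian distribution function, and scalar functions act entrywise. We call this network a *transformer*. The *attention-only network* sets $E_\ell:=Z_\ell$ instead. With $\rho=0$ and no mask, it is the network of [AS24].

**Definition 1.2 (Forward and backward problems).** Given also a target $E_*\in\mathbb R^{n\times d}$, let $\mathcal L:=\frac12\|E_L-E_*\|_F^2$.

- $\mathsf{Output}$ asks for $E_L$.
- $\mathsf{Loss}$ asks for $\mathcal L$.
- $\mathsf{WeightGrad}$ asks for $\partial\mathcal L/\partial X_1,\dots,\partial\mathcal L/\partial X_L$.
- $\mathsf{EmbedGrad}$ asks for $\partial\mathcal L/\partial E_0$, which is used to train token and position embeddings.

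**Definition 1.3 (Exact algorithm).** An algorithm has read-only inputs, write-only outputs, $S$ real registers and a discrete control. A step applies $+,-,\times,\div,\exp,\log$ or $\Phi$ to registers, inputs or constants. The algorithm may also copy values, compare them, take integer parts and toss coins. It solves a problem in time $T$ if, on every input, it writes the exact answer within $T$ steps with positive probability.

For our lower bounds, the algorithm need only work for weights in $[-1,1]$ and entries of $E_0,E_*$ in $[-B,B]$, where $B>0$ is arbitrary.

**Remark 1.4.** This is the extended arithmetic circuit model of [SXYY26, LM26], with a memory bound and a gate for $\Phi$. Exactness is essential here, because an approximate algorithm could pack all its rounded activations into one real register. Our bounds do not apply to finite-precision algorithms such as those of [AS23, AS24]. A superpolynomial time bound for small-space Turing machines, for a problem in $\mathsf P$, would separate $\mathsf P$ from logarithmic space.

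### 1.2 Main Results

**Theorem 1.5 (Lower bound, informal version of Theorem 5.7).** Consider unmasked transformers with $d\le n/6$, and let $S\le nd/200$. With $S$ registers, $\mathsf{Output}$, $\mathsf{Loss}$ and $\mathsf{WeightGrad}$ require time
$$\frac{n^2}{100}\Big(\frac{nd}{200S}\Big)^{L-1}.$$
For $\mathsf{EmbedGrad}$, the exponent $L-1$ becomes $L$. With a causal mask, the same holds with $\lfloor n/(L+1)\rfloor$ in place of $n$.

**Theorem 1.6 (Upper bound, informal version of Theorem 4.1).** If $S$ is at least a constant multiple of $Ld$, these bounds are attained up to a factor $L^{O(L)}2^{O(L)}d^{O(1)}$.

**Corollary 1.7.** For transformers, the following hold.

1. Let $L,d=n^{o(1)}$ and $S=n^\sigma$, for a fixed $\sigma\in(0,1)$. With either mask, the optimal time is $n^{(1\pm o(1))\alpha}$. Here $\alpha=2+(L-1)(1-\sigma)$ for the first three problems, and $\alpha=2+L(1-\sigma)$ for $\mathsf{EmbedGrad}$.
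2. Let $d\le n/6$ and $\omega(\log n)\le L\le\operatorname{poly}(n)$, with no mask. All four problems can be solved in polynomial time with $O(nd)$ registers. None can be solved in polynomial time with $nd/400$ registers.

These sharp exponents use the GELU units. Our last result shows that softmax attention alone already forces exponential growth. Taking $\rho=1$ and $W_\ell=0$, it also covers residual networks with activations such as ReLU or SiLU.

**Theorem 1.8 (Attention alone, informal version of Theorem 6.6).** For the unmasked attention-only network, each of the four problems requires time $\Omega(2^Ln^2)$ with $n/20$ registers.

The main difficulty is that an algorithm may exploit any identity among its operations. We handle all such identities at once, using a transcendence argument in the style of Ax [Ax71]. We perturb the exp, log and $\Phi$ gates, respecting only the addition law of exp and the symmetry of $\Phi$. We prove that every polynomial identity among the computed values survives. An exact algorithm therefore also solves the problem for a perturbed network, although each gate sees only one linear measurement of the perturbation.

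Whatever a time interval does not measure can reach it only through its $S$ initial registers. It follows that an interval evaluating $49S$ GELU units of one layer must evaluate a constant fraction of the previous layer. We split the interval and recurse. Without GELU, an algorithm can divide a logit into pieces and exponentiate them at different times. We control this with a mixed second derivative.

**Roadmap.** Section 2 discusses related work. Section 3 gives the preliminaries, including the perturbation lemma. Section 4 proves the upper bound. Sections 5 and 6 prove the lower bounds for transformers and for attention alone. Section 7 concludes. Appendix A proves the perturbation lemma.

## 2 Related Work

**Fine-grained complexity.** Conditional lower bounds for one attention layer appear in [KWH23, AS23, AS24, GHS+25]. Saha, Xu, Ye and Yu [SXYY26] treat $L$ layers of $H$ heads. They prove a conditional bound of $LHn^{2-o(1)}$ in small dimension. In dimension $\Theta(n)$ they prove a circuit bound of $LHn^{\omega-o(1)}$, provided the matrix multiplication exponent $\omega$ exceeds 2. That construction stores an additive bias for each logit in the weights. In our proofs, such biases come from transcendence and need no extra dimension. Lin and Myrisiotis [LM26] extend the circuit bound to machines with branching. Fact 3.1 is a version of their reduction.

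**Memory-efficient attention and training.** Our upper bound applies the tiling of [RS21, DFE+22] recursively. Saha and Ye [SY24] prove that tiling is I/O-optimal for one layer, for large caches, among algorithms that compute the logits explicitly. Baur and Strassen [BS83] bound the time of a gradient by that of its function. Griewank [Gri92] obtains logarithmic overhead in both time and memory when the gradient vector can be held in working memory.

**Time–space tradeoffs.** Splitting a computation by its outputs and applying a rank or flow bound goes back to Grigoriev [Gri76] and Tompa [Tom80]. Exponential tradeoffs are classical for pebbling a fixed layered graph [LT82], and our recursive splitting follows that pattern. Pebbling bounds are known to extend to general algorithms when the nodes are random oracle calls [DNW05, AlSe15]. Our contribution is to prove such a tradeoff for a specific analytic function, with no oracle and no prescribed graph.

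**Transcendence.** Shamos and Yuval [SY76] used function theory to count non-arithmetic operations. Appendix A uses the differential forms of Ax [Ax71] and Rosenlicht [Ros76]. Related independence properties of the error function are familiar in symbolic integration [Che85]. The use of mixed second derivatives to bound real-valued communication is due to Abelson [Abe80].

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 removes branching and randomness. Section 3.3 introduces perturbed runs. Section 3.4 records the derivative of an attention layer.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, use $\circ$ for the entrywise product, and let $\varphi=\Phi'$. The submatrix of $J$ with rows $R$ and columns $C$ is $J[R,C]$.

Analytic functions are extended to a small complex ball. A property holds *generically* if it holds outside the zero sets of finitely many nonzero holomorphic functions. A map *sweeps an open set* if its image has nonempty interior.

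### 3.2 From Algorithms to Straight-Line Programs

**Fact 3.1.** Suppose an exact algorithm computes an analytic function on a box in time $T$ with $S$ registers. Then a straight-line program with at most $T$ steps and $S$ registers computes it on some ball.

*Proof.* There are countably many execution paths. Fixing the coins, comparisons and integer parts turns each path into a straight-line program, which is analytic on its open domain. Every input has a correct path of length at most $T$. So one of these programs is correct on a set of positive measure, and hence on a ball. ∎

An *interval* is a set of consecutive steps of this program. For the analysis only, we append a *reference program* that solves the same problem by the usual forward and backward formulas. The equality of the two sets of outputs is then an identity among the values of the combined program.

### 3.3 Perturbed Runs

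Consider a straight-line program with inputs $z$ near a base point $z^\circ$. The *exponent* of an exp gate is its argument, and the exponent of a log gate is its result.

Let $\Gamma$ be the $\mathbb Q$-span of all exponents, viewed as functions of $z$ modulo constants. Let $w_1,\dots,w_k$ represent the nonconstant arguments of the $\Phi$ gates, up to sign. These objects always refer to the unperturbed program.

**Definition 3.2 (Perturbed run).** Let $\delta\in\operatorname{Hom}_{\mathbb Q}(\Gamma,\mathbb C)$ and $\gamma\in\mathbb C^k$ be small. The perturbed run changes the gates as follows.

- An exp gate with exponent $u$ applies $t\mapsto\exp(t+\delta(u))$.
- A log gate with exponent $u$ applies $t\mapsto\log t-\delta(u)$.
- A $\Phi$ gate with argument $\pm w_j$ applies $t\mapsto\Phi(t)\pm\gamma_j$.

All other gates are unchanged. We call $\delta(u)$, or $\pm\gamma_j$, the *shift* of the gate.

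**Lemma 3.3 (Perturbation lemma, proved in Appendix A).** Every polynomial identity among the inputs and values of the program also holds in the perturbed run, for all $(z,\delta,\gamma)$ near $(z^\circ,0,0)$.

A direction in $(\delta,\gamma)$ is *hidden* from an interval if it changes the shift of no gate in that interval.

**Fact 3.4.** The values used or produced in an interval are holomorphic functions of $z$, the $S$ registers at its start, and the shifts of its gates. Their Jacobian along any space of hidden directions therefore has rank at most $S$.

### 3.4 The Derivative of an Attention Layer

Consider one layer with $X=I$, and write $E_i$ for row $i$ of its input $E$. Its logits $\lambda_{ij}=\langle E_i,E_j\rangle/d$ are indexed by unordered pairs, with $i=j$ allowed. Put
$$p_{ij}:=A_{ij}\Big/\sum_kA_{ik},\qquad o_i:=\sum_jp_{ij}E_j .$$
Changes $\dot E$ in the input and $\dot\lambda$ in the logits change row $i$ of the output by
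$$\dot Z_i=\rho\dot E_i+\sum_jp_{ij}\dot E_jY+\sum_jp_{ij}\dot\lambda_{ij}(E_j-o_i)Y. \tag{1}$$
The Jacobian $J(E,A)$ of the layer is thus rational in $E$ and $A$.

Call a complex matrix $A$ *admissible* if its row sums are nonzero and it is symmetric (no mask) or lower triangular (causal mask). Formula (1) makes sense for every admissible $A$. If row $i$ of $A$ has just one nonzero entry, the last sum in (1) vanishes. In particular, $J(E,I)$ multiplies each row of $\dot E$ by $\rho I+Y$.

**Fact 3.5 (Specialization).** Suppose a matrix is polynomial in $E$ and the $p_{ij}$, and has rank at least $t$ for some $E$ and some admissible $A$. Then it has rank at least $t$ for generic $E$ and the true matrix $A=M\circ\exp(EE^\top/d)$.

*Proof.* The logits are linearly independent modulo constants. By Lemma A.2, their exponentials are algebraically independent over $\mathbb C(E)$. A nonzero minor therefore stays nonzero after substitution. ∎

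## 4 General Upper Bound

**Theorem 4.1 (Formal version of Theorem 1.6).** There is an absolute constant $C$ such that the following holds for $CLd\le S\le nd$. With $S$ registers, $\mathsf{Output}$, $\mathsf{Loss}$ and $\mathsf{WeightGrad}$ can be solved in time
$$O\big(Ln^2d^3\,(CLnd/S)^{L-1}\big).$$
For $\mathsf{EmbedGrad}$, the same holds with exponent $L$. If $d\le n$, all four problems can be solved in time $\operatorname{poly}(n,L)$ with $Cnd$ registers.

*Proof.* Divide the tokens into $\kappa=\lceil n/b\rceil$ blocks of size at most $b$.

The procedure $\mathrm{Fwd}(\ell,P)$ returns the rows of $E_\ell$ in block $P$. For $\ell=0$ it reads them. Otherwise it calls $\mathrm{Fwd}(\ell-1,P)$ to obtain the queries. For each block $P'$, it then calls $\mathrm{Fwd}(\ell-1,P')$ and adds the contribution of these keys to the softmax numerators and denominators. Finally it divides and applies the feed-forward map.

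Its cost satisfies $c_\ell\le(\kappa+1)c_{\ell-1}+O(bnd^2)$, with $c_0=O(bd)$. Hence $c_\ell=O((\kappa+1)^{\ell-1}bnd^2)$. Running it on every block of layer $L$ solves $\mathsf{Output}$ and $\mathsf{Loss}$.

The procedure $\mathrm{Bwd}(\ell,P,V)$ differentiates the inner product of $V$ with the rows of $E_\ell$ in $P$. For $\ell\ge1$ it has three steps.

1. Repeat $\mathrm{Fwd}(\ell,P)$, and pull $V$ back to the numerators, denominators and residual rows.
2. For each block $P'$, call $\mathrm{Fwd}(\ell-1,P')$. Compute the adjoint $V'$ of these rows as keys and values, update the adjoint of the queries, and call $\mathrm{Bwd}(\ell-1,P',V')$.
3. Call $\mathrm{Bwd}(\ell-1,P,\cdot)$ on the total query and residual adjoint.

Contributions to a designated set of at most $Lbd$ gradient entries are accumulated in registers, and the others are discarded. The cost obeys $c'_\ell\le(\kappa+1)c'_{\ell-1}+O((\kappa+1)^{\ell-1}bnd^2)$. One pass over all top blocks, with $V$ the corresponding rows of $E_L-E_*$, therefore costs $O(Ln^2d^2(\kappa+1)^{L-1})$.

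$\mathsf{WeightGrad}$ needs at most $d$ passes, and $\mathsf{EmbedGrad}$ needs at most $\kappa$. Each level of recursion holds $O(bd)$ numbers, so we may take $b=\Theta(S/(Ld))$.

For the last claim, store one layer and its adjoint, and recompute each layer from the input when it is needed. ∎

If an algorithm may add into its output cells, one pass suffices for $\mathsf{EmbedGrad}$. The extra factor in our bounds is the cost of lacking such a buffer.

## 5 General Lower Bound

Fix $X_\ell=U_\ell=W_\ell=I$. Let every $Y_\ell$ be the Hilbert matrix $Y=(1/(a+b-1))_{a,b\in[d]}$. It is positive definite, and all its minors are nonzero by the Cauchy determinant formula. By Fact 3.5 with $A=I$, the Jacobian $J$ is generically invertible.

We use groups $G_0,\dots,G_L$ of $g$ tokens each.

- With no mask, $g=n$ and every group is $[n]$.
- With the causal mask, $g=\lfloor n/(L+1)\rfloor$ and $G_\ell=\{\ell g+1,\dots,(\ell+1)g\}$.

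In both cases, each token of $G_\ell$ attends to all of $G_{\ell'}$ for $\ell'<\ell$. Assume $g\ge6d$. Fix a program from Fact 3.1 with inputs $(E_0,E_*)$, and append the reference program.

We first show that the GELU units can be perturbed independently.

**Lemma 5.1.** The entries of $Z_1,\dots,Z_L$ are nonconstant and pairwise distinct up to sign. For $\delta=0$, the perturbed program solves its problem for the network
$$E_\ell=Z_\ell\circ\big(\rho+\Phi(Z_\ell)+\gamma_\ell\big), \tag{2}$$
where the entries of $\gamma_1,\dots,\gamma_L\in\mathbb C^{n\times d}$ are independent parameters. As $E_0$ and $\gamma$ vary, $(E_0,\dots,E_L)$ sweeps an open set.

*Proof.* Suppose the first claim holds for the layers below $\ell$, so that $\gamma_1,\dots,\gamma_{\ell-1}$ are independent parameters. The map
$$(E_0,\gamma_1,\dots,\gamma_{\ell-1})\mapsto(E_0,\dots,E_{\ell-1})$$
has a triangular Jacobian. Its diagonal consists of ones and entries of $Z_1,\dots,Z_{\ell-1}$, so the map sweeps an open set. Since $J$ is generically invertible, $(Z_1,\dots,Z_\ell)$ also sweeps an open set.

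By Lemma 3.3, an identity making one of these entries constant, or two of them equal up to sign, would hold on that whole set. So there is no such identity, which completes the induction. The same triangular argument applies to $(E_0,\dots,E_L)$.

Adding a constant to $\Phi$ does not change its derivative. The perturbed reference program therefore computes the values and gradients of (2). By Lemma 3.3, our program has the same outputs. ∎

Next we show that submatrices of $J$ have large rank.

**Lemma 5.2.** Let $\ell'<\ell$, $R\subseteq G_\ell\times[d]$ and $C\subseteq G_{\ell'}\times[d]$, with $\max(|R|,|C|)\ge gd/2$. There is an admissible $A$ such that, for every $E$,
$$\operatorname{rank}J(E,A)[R,C]\ge\min(|R|,|C|)/48 .$$

*Proof.* Let $t=\lfloor g/6\rfloor\ge g/12$. Select the $t$ tokens with the most entries in the smaller of the two sets. They hold at least $1/12$ of that set. Keep a quarter of the entries of each selected token, rounded up.

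At least $g/3$ tokens have $d/4$ or more entries in the larger set. Match the selected tokens to $t$ of these, so that all $2t$ tokens are distinct. For each partner, keep as many entries as for the token matched to it.

Each matched pair consists of a query $i$ on the side of $R$ and a key $j$ on the side of $C$. Give the pair $\{i,j\}$ the value 1 in $A$. Put 1 on the diagonal for every token other than the matched queries, and put 0 elsewhere.

Each matched query now attends only to its key. By (1), the kept entries give a block diagonal submatrix whose blocks are square submatrices of $Y^\top$. These blocks are nonsingular. ∎

An interval $I$ *evaluates* an entry of $Z_\ell$ if it contains a $\Phi$ gate whose argument is identically that entry, up to sign. By Lemma 3.3, this equality persists in every perturbed run. Let $R_\ell(I)\subseteq G_\ell\times[d]$ be the set of entries with token in $G_\ell$ that $I$ evaluates. Put $m:=49S$.

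**Lemma 5.3 (One layer).** If $\ell\ge2$ and $|R_\ell(I)|\ge m$, then $|R_{\ell-1}(I)|>gd/2$.

*Proof.* We may assume $m\le gd/2$, the only case used below; we make this assumption for the rest of the section. Suppose the complement $C$ of $R_{\ell-1}(I)$ in $G_{\ell-1}\times[d]$ has size at least $gd/2$. The parameters $\gamma_{\ell-1}[C]$ are hidden from $I$. With $R=R_\ell(I)$, we have
$$\frac{\partial Z_\ell[R]}{\partial\gamma_{\ell-1}[C]}=J(E_{\ell-1},A_\ell)[R,C]\cdot\operatorname{diag}(Z_{\ell-1}[C]).$$
By Lemmas 5.1 and 5.2 and Fact 3.5, this matrix generically has rank at least $m/48>S$. This contradicts Fact 3.4. ∎

At the first layer we count exponentials.

**Lemma 5.4 (First layer).** If $|R_1(I)|\ge m$, then $I$ contains more than $mg/(16d)$ exp and log gates.

*Proof.* Suppose it contains $Q\le mg/(16d)$ such gates. The first-layer logits are independent in $\Gamma$, so their shifts can be chosen freely. Extend these choices linearly to all of $\Gamma$, and set $\gamma=0$.

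Being hidden from $I$ imposes at most $Q$ linear conditions on the logit shifts. Hence there is a set $P$ of at most $Q$ pairs such that any choice of shifts outside $P$ extends to a hidden direction. The space of hidden directions does not depend on the input.

Discard the tokens of $G_1$ that lie in more than $g/4$ pairs of $P$. There are at most $8Q/g$ of them, and they hold at most $m/2$ entries of $R_1(I)$. Of the remaining tokens, select the $\lfloor g/6\rfloor$ with the most entries, or all of them if there are fewer. The selected tokens hold at least $m/24$ entries.

For each selected $i$, choose $d+1$ unselected tokens $j\in G_0$ with $\{i,j\}\notin P$. This is possible because $g-g/4-g/6\ge d+1$. Specialize $A$ to be 1 on the chosen pairs and on the diagonal of unselected tokens, and 0 elsewhere.

By (1), a direction $\Delta$ changes row $i$ of $Z_1$ by
$$\sum_jp_{ij}\Delta_{ij}(E_j-o_i)Y,$$
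where $E_j$ denotes row $j$ of the input. For selected $i$, only its chosen pairs contribute. Their shifts are free, and no two selected tokens share a pair. For generic input, the $d+1$ vectors $E_j-o_i$ span $\mathbb C^d$.

The hidden directions can therefore change the selected rows arbitrarily. By Fact 3.5, the Jacobian of $Z_1[R_1(I)]$ along hidden directions generically has rank at least $m/24>S$. This contradicts Fact 3.4. ∎

It remains to start the recursion at the last layer.

**Lemma 5.5.** A program for $\mathsf{Output}$, $\mathsf{Loss}$ or $\mathsf{WeightGrad}$ evaluates every entry of $Z_L$ in $G_L\times[d]$.

*Proof.* If the entry $c=(i,a)$ is never evaluated, the outputs do not depend on $\gamma_L[c]$. But the derivatives of $E_L[c]$ and $\mathcal L$ in this parameter are $Z_L[c]$ and $Z_L[c]\,(E_L-E_*)[c]$. Both are generically nonzero.

For $\mathsf{WeightGrad}$, let $s=(X_L)_{11}$. The derivative of $\partial\mathcal L/\partial s$ in $\gamma_L[c]$ is affine in $E_*$, so it suffices to show that it is nonzero at $E_*=E_L$. There it equals
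$$Z_L[c]\cdot\frac{\partial E_L[c]}{\partial Z_L[c]}\cdot\frac{E_{i1}}d\sum_jp_{ij}E_{j1}\big((E_j-o_i)Y\big)_a,$$
where $E$ is the input of layer $L$. The first two factors are generically nonzero. If only the first column of $E$ is nonzero, the sum is $Y_{1a}$ times the variance of that column under $p_i$. So the last factor is also a nonzero analytic function. ∎

**Lemma 5.6.** In a program for $\mathsf{EmbedGrad}$, suppose an interval $I$ writes a set $R\subseteq G_0\times[d]$ of $m$ outputs. Then $|R_L(I)|>gd/2$.

*Proof.* Otherwise the complement $C$ of $R_L(I)$ in $G_L\times[d]$ has size at least $gd/2$. By Fact 3.4, the Jacobian of these outputs in $\gamma_L[C]$ has rank at most $S$. Its minors are polynomials in $E_*$, so this bound also holds at $E_*=E_L$.

At that target, the transposed Jacobian is $(\partial Z_L/\partial E_0)[C,R]$, with its rows multiplied by generically nonzero factors. It therefore suffices to show that this submatrix has rank greater than $S$. For $L=1$, this follows from Lemma 5.2 and Fact 3.5.

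Let $L\ge2$. Fix generic $E_0,\gamma_1,\dots,\gamma_{L-2}$, and put $Z:=Z_{L-1}$ and $K:=\partial Z/\partial E_0$. The principal submatrix of $K$ on $G_0\times[d]$ is invertible. Indeed, with no mask it is all of $K$, and with the causal mask it is the leading block of an invertible block triangular matrix. Hence $K[R',R]$ is invertible for some $R'\subseteq G_0\times[d]$ of size $m$.

As $\gamma_{L-1}$ varies, $E:=E_{L-1}$ sweeps an open set, while $Z$ and $K$ stay fixed. By (2),
$$\frac{\partial Z_L}{\partial E_0}=J(E,A_L)\cdot\operatorname{diag}\big(E/Z+Z\circ\varphi(Z)\big)\cdot K,$$
with entrywise division. Specialize $E$ so that the diagonal matrix is the indicator of $R'$. The submatrix on $(C,R)$ becomes $J(E,A_L)[C,R']\,K[R',R]$. Lemma 5.2 gives an admissible $A_L$ for which it has rank at least $m/48>S$. Fact 3.5 completes the proof. ∎

**Theorem 5.7 (Formal version of Theorem 1.5).** Let $g\ge6d$ and $1\le S\le gd/200$. Every exact algorithm with $S$ registers for $\mathsf{Output}$, $\mathsf{Loss}$ or $\mathsf{WeightGrad}$ takes time at least
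$$\frac{g^2}{100}\Big(\frac{gd}{200S}\Big)^{L-1}.$$
For $\mathsf{EmbedGrad}$, the same holds with exponent $L$. The bounds hold even if only exp and log steps are counted.

*Proof.* The hypothesis gives $m\le gd/2$. Let $h:=\lfloor gd/(2m)\rfloor\ge gd/(200S)$.

An interval with $|R_\ell(I)|\ge gd/2$ contains $h$ disjoint subintervals, each of which evaluates $m$ of these entries. If $\ell\ge2$, Lemma 5.3 shows that each subinterval has $|R_{\ell-1}|>gd/2$. We repeat this down to the first layer and apply Lemma 5.4. Thus an interval with $|R_L(I)|\ge gd/2$ contains at least
$$h^L\cdot\frac{mg}{16d}\ \ge\ \Big(\frac{gd}{200S}\Big)^L\cdot\frac{3Sg}{d}\ \ge\ \frac{g^2}{100}\Big(\frac{gd}{200S}\Big)^{L-1}$$
exp and log gates.

For the first three problems, the whole program is such an interval by Lemma 5.5. For $\mathsf{EmbedGrad}$, take $h$ disjoint intervals that each write $m$ outputs in $G_0\times[d]$. By Lemma 5.6, the bound applies to each of them. ∎

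Corollary 1.7 follows from Theorems 4.1 and 5.7.

## 6 Lower Bound for Attention Alone

Consider the unmasked attention-only network. Set $X_\ell=Y_\ell=I$, $E_0=\sqrt d\,x^{(0)}e_1^\top$ and $E_*=\sqrt d\,ye_1^\top$. The network reduces to the following recursion, with $x=x^{(\ell-1)}$:
$$x^{(\ell)}_i=\rho x_i+o_i,\qquad o_i=\sum_jp_{ij}x_j,\qquad p_{ij}\propto\exp(x_ix_j).$$

Fix a program from Fact 3.1 for these inputs, append the reference program, and set $\gamma=0$. In a perturbed run, $\delta$ adds a symmetric bias to the logits of each layer. Let $\Lambda_\ell\subseteq\Gamma$ be the span of the logits of layer $\ell$. Write $\Lambda_{<\ell}$ and $\Lambda_{\le\ell}$ for the corresponding sums.

**Lemma 6.1.** The $Ln(n+1)/2$ logits are independent in $\Gamma$. As the input and $\delta$ vary, both $(x^{(0)},\dots,x^{(\ell)})$ and $(x^{(\ell-1)},A_\ell)$ sweep open sets.

*Proof.* Suppose the logits of the first $\ell$ layers are independent, so their biases are free. We argue by induction on $k\le\ell$. The biases of layer $k$ do not affect $x^{(k-1)}$, so $(x^{(k-1)},A_k)$ sweeps an open set. The diagonal bias $(i,i)$ changes only coordinate $i$ of $x^{(k)}$. Its rate $p_{ii}(x_i-o_i)$ is generically nonzero, so $(x^{(0)},\dots,x^{(k)})$ sweeps an open set.

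A linear relation among the logits of the first $\ell+1$ layers is a polynomial identity in $x^{(0)},\dots,x^{(\ell)}$. By Lemma 3.3 it holds on an open set, so it is trivial. ∎

For an interval $I$, let $\Gamma_I$ be the span of its exponents. Define its *width* at layer $\ell$ by
$$\operatorname{wd}_\ell(I):=\dim\big((\Gamma_I+\Lambda_{<\ell})\cap\Lambda_\ell\big).$$
This is also the dimension of the projection of $\Gamma_I\cap\Lambda_{\le\ell}$ to $\Lambda_\ell$. Extending $I$ by one step increases the width by 0 or 1.

We need two facts from linear algebra.

**Fact 6.2.** For an $r$-dimensional space of quadratic forms, the gradients at a generic point span a space of dimension at least $\sqrt{2r}-1$.

*Proof.* By the Jacobian criterion, this dimension is the transcendence degree $t$ of the forms. Choose a basis with distinct leading monomials $x_ix_j$. Polynomials with linearly independent leading exponents are algebraically independent. So $t$ is at least the rank of the vectors $e_i+e_j$.

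View these vectors as the $r$ edges of a graph with loops. A component on $v$ vertices has rank at least $v-1$, and rank $v$ if it has a loop. A component of rank $t'$ thus has at most $t'(t'+1)/2$ edges. Summing gives $r\le t(t+1)/2$. ∎

**Fact 6.3.** Let $\alpha_{ij}\ne0$ for all $i\ne j$, and let $\Xi\subseteq\mathbb C^n$ be a subspace of dimension $t\ge1$. For some $\xi\in\Xi$, at least $(t-1)n/2$ of the numbers $\alpha_{ij}\xi_i+\alpha_{ji}\xi_j$, with $i<j$, are nonzero.

*Proof.* Choose $t$ coordinates that are independent on $\Xi$. Every pair of them gives a nonzero functional on $\Xi$. Each other coordinate gives the zero functional with at most one of them. So at least $\binom t2+(t-1)(n-t)\ge(t-1)n/2$ functionals are nonzero. A generic $\xi$ avoids all their kernels. ∎

From now on, assume $n\ge1000$ and $S\le n/20$, and put $r:=\lceil n^2/50\rceil$.

**Lemma 6.4 (Doubling).** Let $1\le\ell<L$ and $\operatorname{wd}_{\ell+1}(I)\ge r$. For every split of $I$ into consecutive intervals $I_1,I_2$, either of which may be empty,
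$$\operatorname{wd}_\ell(I_1)+\operatorname{wd}_\ell(I_2)\ge2r .$$

*Proof.* Work at a generic input and a generic $\delta$. Let $x$, $p$ and $o$ refer to layer $\ell$. Let $\mu_\nu\in\mathbb C^S$ be the registers at the start of $I_\nu$. For a direction $\Delta$, write $\Delta_{ij}$ for its values on the logits of layer $\ell$.

Let $H_\nu$ consist of the directions that vanish on $\Gamma_{I_\nu}+\Lambda_{<\ell}$ and satisfy, at our point,
$$\partial_\Delta\mu_\nu=0,\qquad\sum_jp_{ij}\Delta_{ij}=\sum_jp_{ij}\Delta_{ij}x_j=0\quad\text{for all }i.$$
The symmetric matrices $(\Delta_{ij})$ obtained from $H_\nu$ form a subspace of codimension at most $\operatorname{wd}_\ell(I_\nu)+S+2n$.

Take $\Delta\in H_1$, $\Delta'\in H_2$ and $\lambda\in(\Gamma_I\cap\Lambda_{\le\ell+1})\otimes\mathbb C$. We compute $\partial_\Delta\partial_{\Delta'}\lambda$ in two ways.

*From the program.* Up to a constant, $\lambda=f_1+f_2$, where $f_\nu$ is a linear combination of the exponents of $I_\nu$. Choose this decomposition linearly in $\lambda$. It persists under perturbation by Lemma 3.3.

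For fixed input, $f_\nu$ is a function of $\mu_\nu$ and the shifts in $I_\nu$. The shifts are linear in $\delta$. All arguments of $f_1$ have derivative zero along $\Delta$, and all arguments of $f_2$ have derivative zero along $\Delta'$. The chain rule therefore gives
$$\partial_\Delta\partial_{\Delta'}\lambda=\sum_{\nu=1}^2\big\langle\nabla_{\mu_\nu}f_\nu,\ \partial_\Delta\partial_{\Delta'}\mu_\nu\big\rangle .$$
So, for $\lambda$ in a subspace of codimension at most $2S$, this derivative vanishes on all of $H_1\times H_2$.

*From the network.* The function $\lambda$ is a polynomial in $x^{(0)},\dots,x^{(\ell)}$. Both directions fix the layers below $\ell$. To first order, they also fix the softmax numerators and denominators of layer $\ell$. With $\xi:=\nabla_{x^{(\ell)}}\lambda$, we obtain
$$\partial_\Delta\partial_{\Delta'}\lambda=\sum_{i,j}\xi_i\,p_{ij}(x_j-o_i)\,\Delta_{ij}\Delta'_{ij}. \tag{3}$$

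By Fact 6.2 and Lemma 6.1, the vectors $\xi$ span a space of dimension at least $n/5-1$. Those for which (3) vanishes on $H_1\times H_2$ therefore span at least $n/5-1-2S\ge n/10-1$ dimensions.

The form (3) is diagonal in the unordered pairs, and every $p_{ij}(x_j-o_i)$ is nonzero at our point. By Fact 6.3, one of these vanishing forms has rank at least $n^2/20-n$. A bilinear form that vanishes on a product of two subspaces has rank at most the sum of their codimensions. Hence
$$\operatorname{wd}_\ell(I_1)+\operatorname{wd}_\ell(I_2)\ge n^2/20-5n-2S\ge2r .$$
∎

**Lemma 6.5.** For each of the four problems, the whole program has width at least $n(n+1)/2-1$ at layer $L$.

*Proof.* Let $\Delta$ vanish on $\Lambda_{<L}$ and on all exponents of the program. The outputs are then invariant along $\Delta$.

For $\mathsf{Output}$ and $\mathsf{Loss}$, this makes $x^{(L)}$ invariant, since $y$ is free. For $\mathsf{EmbedGrad}$, the output is proportional to $K^\top(x^{(L)}-y)$, where $K=\partial x^{(L)}/\partial x^{(0)}$. This matrix is generically invertible, because $J(x,I)=(1+\rho)I$. Varying $y$ shows that $K$ is invariant, and hence so is $x^{(L)}$.

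For $\mathsf{WeightGrad}$, one output is proportional to $\sum_i(x^{(L)}_i-y_i)x_iv_i$. Here $x=x^{(L-1)}$ and $v_i=\sum_jp_{ij}(x_j-o_i)^2$. Varying $y$ shows that every $v_i$ is invariant.

In all cases $\sum_jp_{ij}\Delta_{ij}f_j=0$ for every $i$, where $f_j$ is either $x_j-o_i$ or $(x_j-o_i)^2-v_i$. By Lemma 6.1, this is a rational identity in $x$ and $A_L$. Specialize row $i$ to have masses $1/3$ and $2/3$ on two tokens $j,j'$ with $x_j\ne x_{j'}$. Then $f_j=-2f_{j'}\ne0$, so $\Delta_{ij}=\Delta_{ij'}$.

By symmetry, the matrix $(\Delta_{ij})$ is constant. The possible restrictions of $\Delta$ to $\Lambda_L$ thus form a space of dimension at most 1. The codimension of this space is the width. ∎

**Theorem 6.6 (Formal version of Theorem 1.8).** Let $n\ge1000$ and $S\le n/20$. For the unmasked attention-only network in any dimension, every exact algorithm with $S$ registers for any of the four problems takes time at least $2^Ln^2/100$.

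*Proof.* Suppose $\operatorname{wd}_{\ell+1}(I)\ge r$. Lemma 6.4 with $I_2$ empty gives $\operatorname{wd}_\ell(I)\ge2r$. So some prefix of $I$ has width exactly $r$ at layer $\ell$. By Lemma 6.4 again, the remaining suffix has width at least $r$.

Starting from Lemma 6.5, we obtain $2^{L-1}$ disjoint intervals of width at least $r$ at layer 1. Each contains at least $r$ steps. ∎

## 7 Conclusion

We determined the time exponent of exact forward and backward computation for GELU transformers with sublinear memory. Once the activations of one layer no longer fit, each further layer multiplies the time by about $nd/S$. This is true of every exact algorithm in our model, not only of schedules for the usual computation graph.

Two questions remain open. For attention alone, our lower bound doubles with each layer, while the algorithm pays about $nd/S$ per layer. It would also be valuable to prove a finite-precision version for large entries, under a plausible hypothesis.

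## Appendix

**Roadmap.** Section A.1 proves the algebraic independence of the gate values. Section A.2 deduces Lemma 3.3.

## A Proof of the Perturbation Lemma

Let the program have $N$ inputs. For each $\Phi$ gate with argument $u$, append gates computing $\exp(-u^2/2)$. This loses no generality, because every $\delta$ extends linearly to the enlarged space $\Gamma$.

Let $F$ be the field of meromorphic germs at $z^\circ$ generated over $\mathbb C$ by the inputs and all values. It is closed under the derivatives $\partial_i=\partial/\partial z_i$, and their common constants are $\mathbb C$.

Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbb C$. Elements of $F$ are algebraically independent if and only if their differentials are $F$-linearly independent. In particular, $\dim_F\Omega=\operatorname{trdeg}_{\mathbb C}F$.

### A.1 Algebraic Independence

We use one published result.

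**Fact A.1 ([Ros76, Proposition 4]; see also [Ax71]).** Let $c_1,\dots,c_t\in\mathbb C$ be linearly independent over $\mathbb Q$. Let $f_1,\dots,f_t\in F^\times$ and $h\in F$. If $\sum_jc_j\,\mathrm df_j/f_j+\mathrm dh=0$ in $\Omega$, then $f_1,\dots,f_t$ and $h$ lie in $\mathbb C$.

**Lemma A.2.** $\operatorname{trdeg}_{\mathbb C}F\ge N+\dim_{\mathbb Q}\Gamma+k$.

*Proof.* For an exponent $u$, define
$$\omega_u:=\frac{\mathrm d(e^u)}{e^u}-\mathrm du .$$
This expression is additive in $u$ and vanishes on constants, so it extends $\mathbb Q$-linearly to $\Gamma$. For $j\in[k]$, put $q_j:=-w_j^2/2$ and
$$\theta_j:=\mathrm d\Phi(w_j)-\varphi(w_j)\,\mathrm dw_j-\Phi(w_j)\,\omega_{q_j}.$$

All these forms vanish on every $\partial_i$, whereas $\mathrm dz_1,\dots,\mathrm dz_N$ are dual to the $\partial_i$. It therefore suffices to show that the $\theta_j$, together with the $\omega_u$ for $u$ in a basis of $\Gamma$, are independent over $F$.

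**Part 1: reduction to constant coefficients.** The Lie derivative along $\partial_i$ sends $f\,\mathrm dh$ to $(\partial_if)\,\mathrm dh+f\,\mathrm d(\partial_ih)$. It kills every $\omega_u$. Using $\mathrm d\varphi(w_j)=\varphi(w_j)(\omega_{q_j}+\mathrm dq_j)$, direct differentiation shows that it kills every $\theta_j$, and that
$$\mathrm d\omega_u=0,\qquad\mathrm d\theta_j=\omega_{q_j}\wedge\theta_j. \tag{4}$$

Let $V$ be the $\mathbb C$-span of all these forms. Elements of $V$ that are independent over $\mathbb C$ are also independent over $F$. To see this, take a shortest $F$-linear relation, normalized so that one coefficient is 1. Its Lie derivatives are shorter relations, so they are trivial and all the coefficients are constant. It follows that the exterior square of $V$ over $\mathbb C$ embeds in that of $\Omega$ over $F$.

**Part 2: the exponentials.** Let the exponents $u_i$ form a basis of $\Gamma$, and suppose $\sum_ib_i\omega_{u_i}=0$ with $b_i\in\mathbb C$. Write $b_i=\sum_jn_{ij}c_j$, with integers $n_{ij}$ and $\mathbb Q$-independent numbers $c_j$. Apply Fact A.1 with $f_j=\exp(\sum_in_{ij}u_i)$. Each $\sum_in_{ij}u_i$ is constant, so all $n_{ij}$ vanish. Thus the $\omega_{u_i}$ are independent. Let $V_0$ be their $\mathbb C$-span.

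**Part 3: a shortest relation involving $\Phi$.** Suppose $\sum_{j\in P}a_j\theta_j\in V_0$, where $P$ is nonempty and minimal and every $a_j\ne0$. By (4),
$$\sum_{j\in P}a_j\,\omega_{q_j}\wedge\theta_j=0. \tag{5}$$
Contracting (5) with any linear functional $\chi$ on $V$ gives $\sum_ja_j\chi(\omega_{q_j})\theta_j\in V_0$. By minimality, $\chi(\omega_{q_j})$ does not depend on $j\in P$. So these forms $\omega_{q_j}$ are all equal.

Say $1\in P$, and put $q=q_1$. By Part 2, $q_j=q+c_j$ for constants $c_j$. These constants are distinct, because the $w_j$ are distinct up to sign. Also $\omega_q\ne0$, because $q$ is nonconstant. Equation (5) now gives $\sum_ja_j\theta_j=b\,\omega_q$ for some $b\in\mathbb C$.

Define
$$f:=e^{-q}\Big(b+\sum_{j\in P}a_j\Phi(w_j)\Big),\qquad a'_j:=a_je^{c_j}/\sqrt{2\pi}.$$
After division by $e^q$, the relation becomes
$$\mathrm df+f\,\mathrm dq=\sum_{j\in P}a'_j\,\mathrm dw_j. \tag{6}$$

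**Part 4: equation (6) has no solution.** Since $w_j^2=-2(q+c_j)$, each $\mathrm dw_j$ is a multiple of $\mathrm dq$. By (6) so is $\mathrm df$, and hence $f$ is algebraic over $\mathbb C(q)$.

The $c_j$ are distinct, so $F_0:=\mathbb C(q)(w_j:j\in P)$ has Galois group $\{\pm1\}^P$ over $\mathbb C(q)$. Apply the normalized trace from $F_0(f)$ to $F_0$, and then project to the character component $\mathbb C(q)\,w_1$. Both maps commute with $\mathrm d/\mathrm dq$. Since $\mathrm dq=-w_1\,\mathrm dw_1$, we obtain a rational function $R$ with
$$R'(w)-wR(w)=a'_1\ne0 .$$

A finite pole of $R$ would give a pole on the left. If $R$ is a nonzero polynomial, the left side has positive degree. If $R=0$, it is zero. Each case is a contradiction, so the forms are independent. ∎

### A.2 Identities Survive Perturbation

*Proof of Lemma 3.3.* Let $\Psi(z,\eta)$ list the inputs and all values when each exp, log or $\Phi$ gate $\tau$ receives its own small shift $\eta_\tau$. This map is holomorphic. It has a holomorphic local left inverse, because each shift can be read from the argument and result of its gate.

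Let $\mathcal V$ be the Zariski closure of the unperturbed points $\Psi(z,0)$. It is irreducible with function field $F$. By Lemma A.2, its dimension at every point is at least $N+\dim\Gamma+k$.

Take a point of $\mathcal V$ near $\Psi(z^\circ,0)$. It satisfies the equations of all arithmetic gates, so it equals $\Psi(z,\eta)$ for some small $\eta$. We claim that $\eta$ has the form required by Definition 3.2.

Suppose that exponents satisfy $\sum_\tau n_\tau u_\tau=c$, with integers $n_\tau$ and a constant $c$. Let $e_\tau$ be the program value equal to $e^{u_\tau}$. Both this relation and $\prod_\tau e_\tau^{n_\tau}=e^c$ hold on $\mathcal V$. At our point $e_\tau=\exp(u_\tau+\eta_\tau)$, so $\sum_\tau n_\tau\eta_\tau\in2\pi i\mathbb Z$. For a fixed finite generating set of relations and small $\eta$, these sums are zero. The shifts of the exp and log gates therefore come from a linear map $\delta$ on $\Gamma$.

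For the $\Phi$ gates, equal arguments give equal results, opposite arguments give results summing to 1, and constant arguments give constant results. These identities hold on $\mathcal V$. They force the corresponding shifts to be equal, opposite and zero, respectively. So these shifts come from some $\gamma\in\mathbb C^k$.

A neighborhood of $\Psi(z^\circ,0)$ in $\mathcal V$ thus lies in the image of a ball of parameters $(z,\delta,\gamma)$. This image is a connected complex manifold of dimension $N+\dim\Gamma+k$. Its intersection with $\mathcal V$ is an analytic subset of full dimension, and hence is the whole manifold. Every perturbed run therefore lies in $\mathcal V$, and satisfies every polynomial identity of the unperturbed run. ∎

## References

- [Abe80] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- [AlSe15] J. Alwen and V. Serbinenko. High parallel complexity graphs and memory-hard functions. *STOC*, 2015.
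- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- [AS24] J. Alman and Z. Song. The fine-grained complexity of gradient computation for training large language models. *NeurIPS*, 2024.
- [Ax71] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- [BS83] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.
- [Che85] G. Cherry. Integration in finite terms with special functions: the error function. *J. Symbolic Computation*, 1985.
- [DFE+22] T. Dao, D. Fu, S. Ermon, A. Rudra and C. Ré. FlashAttention: fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.
- [DNW05] C. Dwork, M. Naor and H. Wee. Pebbling and proofs of work. *CRYPTO*, 2005.
- [Gas26] S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
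- [Gri76] D. Grigoriev. An application of separability and independence notions for proving lower bounds of circuit complexity. *Zap. Nauchn. Sem. LOMI*, 1976.
- [Gri92] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.
- [KWH23] F. Duman Keles, P. Wijewardena and C. Hegde. On the computational complexity of self-attention. *ALT*, 2023.
- [LM26] Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089.
- [LT82] T. Lengauer and R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM*, 1982.
- [Ros76] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Mathematics*, 1976.
- [RS21] M. Rabe and C. Staats. Self-attention does not need $O(n^2)$ memory. arXiv:2112.05682.
- [SXYY26] B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
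- [SY24] B. Saha and C. Ye. I/O complexity of attention, or how optimal is FlashAttention? *ICML*, 2024.
- [SY76] M. Shamos and G. Yuval. Lower bounds from complex function theory. *FOCS*, 1976.
- [Tom80] M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *J. Computer and System Sciences*, 1980.
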